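\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
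\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\bDelta}{\boldsymbol{\Delta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{An elementary proof of consistent response prediction for multilayer networks on unknown curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider networks on a shared set of nodes whose score matrices lie on an unknown curve, with responses recorded for a few of them. Acharyya et al.\ showed that spectral embedding followed by \textit{isomap} predicts a new response as well, in the limit, as regression on the true positions along the curve. Their proof combines a central limit theorem for the embedding, an approximation theorem for geodesic distances and a continuity theorem for raw stress. We give a short proof from first principles that uses none of the three. The proof needs no smoothness of the curve, gives an explicit condition on the tuning parameters, and shows that one set of auxiliary networks is enough.
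\end{abstract}

\section{Introduction}
\label{Sec:Intro}

Many network datasets consist of several graphs on the same nodes. The multilayer stochastic blockmodel (\cite{Holland}) describes such data through shared communities. The \textit{common subspace independent edge} (COSIE) model (\cite{Arroyo}) replaces the communities with a shared subspace, and summarizes each graph by a small score matrix. In \cite{Source}, the score matrices lie on an unknown curve, and a response depends linearly on the position along it. The main result there (\cite[Theorem 4]{Source}) is that regression on isomap embeddings (\cite{Isomap}) of the estimated score matrices asymptotically reproduces regression on the true positions.

That result is derived, through an iterated limit, from the asymptotic normality of the estimated score matrices (\cite{Arroyo}), the approximation of geodesic distances under a curvature bound (\cite{Bernstein}), and the continuity of raw stress minimizers, which rests on the theory of point-to-set maps (\cite{CMDS}). Neighbouring problems have been treated along similar lines. In \cite{TGTP}, the analysis of \cite{Bernstein} is extended to noisy points near a curve of bounded curvature. Inference on the nodes of a single graph is studied in \cite{Node} and \cite{TP26}, and response prediction for time series of graphs in \cite{Series}.

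In this article, we prove the theorem of \cite{Source} using only textbook linear algebra and the inequalities of Markov and Chebyshev. Each of the three imported theorems gives way to one observation.
\begin{enumerate}
\item The embedding diagonalizes an average of projections of rank $d$. This average has trace $d$, so its $(d+1)$-th eigenvalue is at most $d/(d+1)$, whatever the data. A crude bound on the noise then controls all the score matrices at once, without a limit law or an alignment of bases.
\item A path with short steps between two points of an arc must pass near every point in between. Hence it is nearly as long as any fixed inscribed polygon, and arclength is by definition the supremum of the lengths of those polygons. Curvature plays no role, and the noise does not accumulate along the path.
\item The true positions are a candidate in the minimization of raw stress, so the triangle inequality controls the minimizer.
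\end{enumerate}

Several ingredients have earlier sources. Averages of spectral projections are analyzed, much more finely, in \cite{Fan} and \cite{Arroyo}. Our noise bound is a crude form of the walk count of \cite{FK}. Our upper bound on path lengths is the chaining argument of \cite{Bernstein}. Our lower bound is a discrete form of the lower semicontinuity of length, which \cite{ACLG} combine with the Arzel\`a--Ascoli theorem for noiseless samples. The third observation is a standard least squares argument, applied to stress in \cite[Appendix D.3]{DK}. Everything that the proof needs from these works is proved below.

\textit{Section \ref{Sec:Definitions}} recalls the COSIE model and isomap. \textit{Section \ref{Sec:Model}} gives the assumptions, traces each of them to \cite{Source}, and states the algorithm. The results are in \textit{Section \ref{Sec:Theory}} and are discussed in \textit{Section \ref{Sec:Discussion}}. The complete proof is in \textit{Section \ref{Subsec:Proofs}} of the Appendix.

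\section{Important definitions}
\label{Sec:Definitions}

\subsection{Preliminaries on COSIE random graphs}

All graphs are undirected and have no loops.

\begin{definition}
(\cite{Arroyo}, \cite{Source}) Let $\bV\in\mathbb{R}^{n\times d}$ have orthonormal columns, let $\bR^{(1)},\dots,\bR^{(N)}\in\mathbb{R}^{d\times d}$ be symmetric, let $0<\rho_n\le1$, and put $\bP^{(k)}=\rho_n\bV\bR^{(k)}\bV^T$. Adjacency matrices $\bA^{(1)},\dots,\bA^{(N)}$ follow the model $\mathrm{COSIE}(\bV;\bR^{(1)},\dots,\bR^{(N)};\rho_n)$ if the entries $\bA^{(k)}_{ij}$, $i<j$, are independent $\mathrm{Bernoulli}(\bP^{(k)}_{ij})$ variables.
\end{definition}

The score matrices $\bR^{(k)}$ are estimated by multiple adjacency spectral embedding.

\begin{algorithm}[H]
\caption{SparseMASE (\cite{Arroyo}, \cite{Source})}
\label{Algo:MASE}
\begin{algorithmic}[1]
\State Let $\hat\rho_n$ be the average of the entries $\bA^{(k)}_{ij}$ over $i<j$ and $k\in[N]$.
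\State Let the columns of $\hat\bV^{(k)}$ be $d$ leading left singular vectors of $\bA^{(k)}$.
\State Let the columns of $\hat\bV$ be $d$ leading left singular vectors of $[\hat\bV^{(1)}|\cdots|\hat\bV^{(N)}]$.
\State \Return $\hat\bR^{(k)}=\hat\rho_n^{-1}\hat\bV^T\bA^{(k)}\hat\bV$ for $k\in[N]$.
\end{algorithmic}
\end{algorithm}

\begin{remark}
In \cite{Source}, the last step is misprinted with $\hat\bV^{(k)}$ in place of $\hat\bV$, which would leave Step 3 unused. The estimator analyzed there is that of \cite{Arroyo}, as stated above.
\end{remark}

\subsection{Manifold learning by isomap}

A curve $\psi$ on $[0,L]$ is \textit{parameterized by arclength} if, whenever $u<u'$,
\begin{equation}
\label{Eq:arclength}
u'-u=\sup\Big\{\sum_{j=1}^m\norm{\psi(u_j)-\psi(u_{j-1})}:\ m\ge1,\ u=u_0<\dots<u_m=u'\Big\}.
\end{equation}
In particular, $\norm{\psi(u)-\psi(u')}\le|u-u'|$.

The \textit{localization graph} of radius $\lambda$ on points $\bx_1,\dots,\bx_{N^*}$ joins $h$ and $k$ by an edge of length $\norm{\bx_h-\bx_k}$ whenever this length is less than $\lambda$. We write $d_\lambda(\bx_h,\bx_k)$ for its shortest path distance. For $\bz\in\mathbb{R}^l$, put $\bD(\bz)=(|z_h-z_k|)_{h,k=1}^l$. The \textit{raw stress} of $\bz$ for an $l\times l$ matrix $\bDelta$ is $\norm{\bD(\bz)-\bDelta}_F^2$. As in \cite{Source}, isomap returns a global minimizer of the raw stress for the shortest path distances.

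\section{Model and Methodology}
\label{Sec:Model}

Fix $d$, a curve $\psi:[0,L]\to\mathbb{R}^{d^2}$ and positions $t_1,t_2,\ldots\in[0,L]$. We observe $N$ COSIE graphs with
\[
\bR^{(k)}=n\bQ^{(k)},\qquad \mathrm{vec}(\bQ^{(k)})=\psi(t_k).
\]
Thus $\bQ^{(k)}$ does not depend on $n$, which is Assumption 5 of \cite{Source}. For a fixed $s$, we also observe $y_k=\alpha+\beta t_k+\epsilon_k$, $k\in[s]$, with independent $N(0,\sigma_\epsilon^2)$ errors. Let $\hat y_r$ be the value at $t_r$ of the least squares line fitted to $(t_k,y_k)_{k=1}^s$. Put $B=\max_t\norm{\psi(t)}$.

We use the following four features of the setting of \cite{Source}, some of which are implicit there.

\begin{assumption}
\label{Asm:curve}
The curve $\psi$ is injective and parameterized by arclength, the sequence $(t_k)$ is dense in $[0,L]$, and $t_1,\dots,t_s$ are not all equal.
\end{assumption}

The conditions on $\psi$ are stated in Sections 3 and 4 of \cite{Source}. Density is the covering hypothesis of Theorem 1 there, which is invoked with radius tending to zero. The last condition says that $\hat y_r$ is defined.

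\begin{assumption}
\label{Asm:degree}
There is a constant $C$ with $|\bP^{(k)}_{ij}|\le C\rho_n$ for all $i,j,k$, and $n\rho_n/\log n\to\infty$.
\end{assumption}

Assumption 1 of \cite{Source} makes the rows of $\bV$ of norm $O(n^{-1/2})$, and $\norm{\bR^{(k)}}\le nB$. This gives the first condition. The largest row sum of $\bP^{(k)}$ is then at most $Cn\rho_n$, and Assumption 4 there requires it to be $\omega(\log n)$. This gives the second.

\begin{assumption}
\label{Asm:rank}
Every $\bQ^{(k)}$ is invertible.
\end{assumption}

Assumption 4 of \cite{Source} divides by $\lambda_{\min}^2(\bR^{(k)})$, and is taken from the full rank theory of \cite{Arroyo}. The notation appendix of \cite{Source} would also allow $\lambda_{\min}$ to skip zero eigenvalues, but the theorem is false under that reading (see \textit{Section \ref{Subsec:Rank}}). We assume no uniform bound on the inverses.

\begin{assumption}
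\label{Asm:scale}
There is a constant $c>0$ with $\E\hat\rho_n\ge c\rho_n$.
\end{assumption}

The normalization in Remark 2 of \cite{Source} gives $\E\hat\rho_n=\rho_n$, and we keep only this weaker consequence. Assumptions 2 and 3 of \cite{Source} are not used. The prediction procedure is as follows.

\begin{algorithm}[H]
\caption{PredGraphResp (\cite{Source}), with radius $\lambda$ and integers $r,s\le l\le N^*\le N$}
\label{Algo:Predict}
\begin{algorithmic}[1]
\State Apply SparseMASE to all $N$ graphs, and put $\hat\bq^{(k)}=\mathrm{vec}(\hat\bR^{(k)})/n$.
\State In the localization graph on $\hat\bq^{(1)},\dots,\hat\bq^{(N^*)}$, find $\hat\bDelta=(d_\lambda(\hat\bq^{(h)},\hat\bq^{(k)}))_{h,k=1}^l$.
\State Let $\hat\bz\in\mathbb{R}^l$ minimize $\norm{\bD(\bz)-\hat\bDelta}_F$.
\State \Return the value $\tilde y_r$ at $\hat z_r$ of the least squares line fitted to $(\hat z_k,y_k)_{k=1}^s$.
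\end{algorithmic}
\end{algorithm}

Ties may be broken in any way. If some step is undefined, we set $\tilde y_r=0$. The proof shows that the probability of this event tends to zero.

\section{Theoretical results}
\label{Sec:Theory}

Let $\kappa_N=\max_{k\le N}\norm{(\bQ^{(k)})^{-1}}$, and let $g_N$ be the largest gap between neighbouring values among $t_1,\dots,t_N$. Neither depends on $n$. We have $1/B\le\kappa_N<\infty$, and $g_N\to0$ by density.

The theorem follows from two deterministic propositions. The first says that the embedding nearly preserves all distances between score matrices.

\begin{proposition}
\label{Prop:scores}
Under \textit{Assumption \ref{Asm:rank}}, put
\[
\bx_k=\frac{\mathrm{vec}(\hat\bV^T\bA^{(k)}\hat\bV)}{n\rho_n},\qquad
\gamma=\max_{k\le N}\frac{\norm{\bA^{(k)}-\bP^{(k)}}}{n\rho_n}.
\]
Then, for all $h,k\in[N]$,
\[
\big|\,\norm{\bx_h-\bx_k}-\norm{\psi(t_h)-\psi(t_k)}\,\big|\le 2\sqrt{2d}\,(4d+5)B\,\kappa_N\gamma.
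\]
\end{proposition}

The second says that shortest paths through any such points recover arclength.

\begin{proposition}
\label{Prop:paths}
Let $\psi$ be injective and parameterized by arclength. Suppose that $N^*$, $\lambda$, $\eta$ and the points $\bx_1,\dots,\bx_{N^*}$ depend on an index $K$, and that
\[
\big|\,\norm{\bx_h-\bx_k}-\norm{\psi(t_h)-\psi(t_k)}\,\big|\le\eta\qquad\text{for all }h,k\in[N^*].
\]
If $N^*\to\infty$, $\lambda\to0$ and $g_{N^*}+\eta=o(\lambda)$ as $K\to\infty$, then $d_\lambda(\bx_h,\bx_k)\to|t_h-t_k|$ for all fixed $h,k$.
\end{proposition}

We can now state the main result. Its two parts together give Theorem 4 of \cite{Source}, which asserts that suitable sequences exist.

\begin{theorem}
\label{Th:main}
Suppose \textit{Assumptions \ref{Asm:curve}--\ref{Asm:scale}} hold, and let $n=n_K\to\infty$.
\begin{enumerate}
\item[(i)] Let $N=N_K$, $N^*=N^*_K$ and $\lambda=\lambda_K$ satisfy $N\ge N^*\to\infty$, $\lambda\to0$ and
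\begin{equation}
\label{Eq:tuning}
\theta:=g_{N^*}+\kappa_N\sqrt{\frac{\log(nN)}{n\rho_n}}=o(\lambda).
\end{equation}
Then, for every fixed $l\ge s$ and every $r\le l$, the output of \textit{Algorithm \ref{Algo:Predict}} satisfies $|\tilde y_r-\hat y_r|\to^P0$ as $K\to\infty$.
\item[(ii)] Such sequences exist, and can be chosen with $N^*_K=o(N_K)$.
\end{enumerate}
\end{theorem}

The consequence for testing (\cite[Corollary 1]{Source}) follows as it does there.

\begin{corollary}
\label{Cor:power}
In the setting of \textit{Theorem \ref{Th:main}}(i), let $s\ge3$ and $\sigma_\epsilon>0$. At any fixed level, the power of the $F$-test of $\beta=0$ computed from $\tilde y_1,\dots,\tilde y_s$ converges to the power of the $F$-test computed from $\hat y_1,\dots,\hat y_s$.
\end{corollary}

\begin{remark}
Remark 9 of \cite{Source} notes that, for lack of a uniform error bound, two sets of auxiliary graphs are used: one for the curve and a larger one for the score matrices. \textit{Proposition \ref{Prop:scores}} is uniform, and part (i) permits $N^*=N$.
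\end{remark}

\section{Discussion}
\label{Sec:Discussion}

The prediction depends on the estimated score matrices only through their pairwise distances, and those need only be accurate to within $o(\lambda)$. This is why no distributional theory is required. The ratio $\hat\rho_n/\rho_n$ need not tend to one, because a common scale factor only changes the radius of the localization graph. The curve may have corners and cusps.

At this level of generality we obtain no rate of convergence, since a rate would depend on how quickly inscribed polygons exhaust the length of $\psi$. The argument also uses the order of the points along the curve, so it does not address manifolds of higher dimension.

\section{Appendix}

\subsection{Notations}

We write $[m]=\{1,\dots,m\}$. The norm $\norm{\cdot}$ is Euclidean for vectors and spectral for matrices, $\norm{\cdot}_F$ is the Frobenius norm, and $\sigma_j$ is the $j$-th largest singular value. We use two textbook facts about a matrix $\bY$ of rank at most $m$: first, $\sigma_{m+1}(\bX)\le\norm{\bX-\bY}$ for every $\bX$; second, $\norm{\bY}_F\le\sqrt m\,\norm{\bY}$. For the matrices in \textit{Algorithm \ref{Algo:MASE}}, put
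\[
\bPi_k=\hat\bV^{(k)}(\hat\bV^{(k)})^T,\qquad \bar\bPi=\frac1N\sum_{k=1}^N\bPi_k,\qquad \hat\bPi=\hat\bV\hat\bV^T.
\]
The matrix in Step 3, multiplied by its transpose, is $N\bar\bPi$. Hence $\hat\bPi$ projects onto $d$ leading eigenvectors of $\bar\bPi$.

\subsection{Proofs}
\label{Subsec:Proofs}

\begin{lemma}
\label{Lm:noise}
Let $\bA$ be the adjacency matrix of a graph on $n$ nodes with independent edges and expected degrees at most $\delta$. For every integer $1\le p\le\delta$,
\[
\E\norm{\bA-\E\bA}^{2p}\le n(4p\delta)^p.
\]
\end{lemma}

\noindent\textbf{Proof:}
Put $\bE=\bA-\E\bA$. Then $\norm{\bE}^{2p}\le\mathrm{tr}\,\bE^{2p}$, and the trace is a sum of products of entries along closed walks of $2p$ steps. A walk that uses some edge exactly once contributes zero in expectation. Any other walk has at most $p$ distinct edges. It contributes at most the product of their probabilities, because $\E|\bE_{ij}|^m\le\E\bA_{ij}$ for $m\ge2$.

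Call a step \textit{new} if its edge has not been used before. Weight each new step by the probability of its edge, and each other step by $1$. Fix the starting node ($n$ choices) and the set of times of the new steps (at most $4^p$ choices), say of size $j\le p$. Whatever the earlier steps, the options for a new step have total weight at most $\delta$, and any other step has at most $p$ options. These walks therefore have total weight at most $\delta^jp^{2p-j}\le(p\delta)^p$. \qed

\bigskip
\noindent\textbf{Proof of Proposition \ref{Prop:scores}:}
Put $\bX_k=\bA^{(k)}/(n\rho_n)$ and $\bY_k=\bV\bQ^{(k)}\bV^T$, so that $\norm{\bX_k-\bY_k}\le\gamma$. Since $\norm{(\bI-\bPi_k)\bX_k}=\sigma_{d+1}(\bX_k)\le\gamma$, we have
\begin{equation}
\label{Eq:single}
\norm{(\bI-\bPi_k)\bY_k}\le2\gamma.
\end{equation}
As $\bV=\bY_k\bV(\bQ^{(k)})^{-1}$, this gives $\norm{(\bI-\bPi_k)\bV}\le2\kappa_N\gamma$. Averaging over $k$ gives $\norm{(\bI-\bar\bPi)\bV}\le2\kappa_N\gamma$.

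The matrix $\bar\bPi$ is positive semidefinite with trace $d$, so its eigenvalues after the first $d$ are at most $d/(d+1)$. Expanding in its eigenbasis shows that $\norm{(\bI-\hat\bPi)\bv}\le(d+1)\norm{(\bI-\bar\bPi)\bv}$ for every vector $\bv$. Hence
\[
\norm{(\bI-\hat\bPi)\bY_k}\le B\norm{(\bI-\hat\bPi)\bV}\le2(d+1)B\kappa_N\gamma.
\]
It follows that
\[
\hat\bPi\bX_k\hat\bPi-\bY_k=\hat\bPi(\bX_k-\bY_k)\hat\bPi-(\bI-\hat\bPi)\bY_k-\hat\bPi\bY_k(\bI-\hat\bPi)
\]
has norm at most $\gamma+4(d+1)B\kappa_N\gamma\le(4d+5)B\kappa_N\gamma$. Its rank is at most $2d$, so its Frobenius norm is at most $\sqrt{2d}$ times this bound. Finally, $\norm{\bx_h-\bx_k}=\norm{\hat\bPi(\bX_h-\bX_k)\hat\bPi}_F$ and $\norm{\psi(t_h)-\psi(t_k)}=\norm{\bY_h-\bY_k}_F$, so the claim follows from the triangle inequality. \qed

\bigskip
\noindent\textbf{Proof of Proposition \ref{Prop:paths}:}
Take $K$ so large that $g_{N^*}+\eta<\lambda/2$, and assume $t_h\le t_k$.

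\textit{Upper bound.} We can move from $h$ to $k$ through indices in $[N^*]$ so that each step advances the position by an amount in $[0,\lambda/2]$. Do so in as few steps as possible. Any two consecutive steps then advance by more than $\lambda/2$, so there are at most $1+4L/\lambda$ steps. Each step has length at most its advance plus $\eta$, and so is an edge. Therefore
\[
d_\lambda(\bx_h,\bx_k)\le t_k-t_h+(1+4L/\lambda)\eta=t_k-t_h+o(1).
\]

\textit{Lower bound.} We may assume $t_h<t_k$. Put $\tau=\max\{|u-u'|:\norm{\psi(u)-\psi(u')}\le2\lambda\}$. Every edge changes the position by at most $\tau$. Moreover $\tau\to0$, because a continuous injection of a compact set has a uniformly continuous inverse.

Fix a partition $t_h=u_0<\dots<u_m=t_k$. On a shortest path from $h$ to $k$, let $k_j$ be the first vertex whose position is at least $u_j$. These vertices occur in order along the path, and $u_j\le t_{k_j}\le u_j+\tau$. Hence
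\[
d_\lambda(\bx_h,\bx_k)\ge\sum_{j=1}^m\norm{\bx_{k_j}-\bx_{k_{j-1}}}\ge\sum_{j=1}^m\norm{\psi(u_j)-\psi(u_{j-1})}-m(\eta+2\tau).
\]
Let $K\to\infty$, and then take the supremum over partitions. By \eqref{Eq:arclength}, $\liminf d_\lambda(\bx_h,\bx_k)\ge t_k-t_h$. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{Th:main}:}
(i) Put $p=\lceil\log(nN)\rceil$ and $\delta=Cn\rho_n$. Since $\kappa_N\ge1/B$, condition \eqref{Eq:tuning} gives $p\le\delta$ for large $K$. By \textit{Lemma \ref{Lm:noise}} and Markov's inequality,
\[
\mathbb{P}\Big(\max_{k\le N}\norm{\bA^{(k)}-\E\bA^{(k)}}>2e\sqrt{p\delta}\Big)\le nNe^{-2p}\to0.
\]
The matrix $\bP^{(k)}-\E\bA^{(k)}$ is diagonal, with norm at most $C$. The ratio $a=\hat\rho_n/\rho_n$ has mean in $[c,C]$ and variance at most $C/(\binom n2\rho_n)\to0$. So there are a constant $C'$ and events $\Omega_K$, with probabilities tending to one, on which
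\[
\kappa_N\gamma\le C'\theta\qquad\text{and}\qquad c/2\le a\le2C.
\]
Choose an arbitrary outcome in each $\Omega_K$.

We have $\bx_k=a\hat\bq^{(k)}$. Thus the localization graph of radius $a\lambda$ on $\bx_1,\dots,\bx_{N^*}$ is the graph of \textit{Algorithm \ref{Algo:Predict}} with all lengths multiplied by $a$. Since $\theta=o(a\lambda)$, \textit{Propositions \ref{Prop:scores}} and \textit{\ref{Prop:paths}} give $a\hat\bDelta\to\bD(\bt)$, where $\bt=(t_1,\dots,t_l)$. The vector $a\hat\bz$ minimizes the raw stress for $a\hat\bDelta$, so it does at least as well as $\bt$. Hence
\[
\norm{\bD(a\hat\bz)-\bD(\bt)}_F\le\norm{\bD(a\hat\bz)-a\hat\bDelta}_F+\norm{a\hat\bDelta-\bD(\bt)}_F\le2\norm{a\hat\bDelta-\bD(\bt)}_F\to0.
\]
Relabel so that $t_1<t_2$. Translate and reflect $a\hat\bz$ to obtain $\bz$ with $z_1=t_1$ and $z_2\ge z_1$. Then $z_2\to t_2$, and the identity
\[
2(z_2-z_1)(z_k-z_1)=|z_2-z_1|^2+|z_k-z_1|^2-|z_k-z_2|^2
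\]
shows that $\bz\to\bt$.

The least squares prediction from regressors $\bz$ is $\sum_{i=1}^sw_i(\bz)y_i$, where
\[
w_i(\bz)=\frac1s+\frac{(z_i-\bar z)(z_r-\bar z)}{\sum_{j=1}^s(z_j-\bar z)^2},\qquad\bar z=\frac1s\sum_{j=1}^sz_j.
\]
Each $w_i$ is continuous at $\bt$ and is unchanged by invertible affine maps of the line. Thus $w_i(\hat\bz)=w_i(\bz)\to w_i(\bt)$. The outcomes were arbitrary, so this convergence is uniform on $\Omega_K$, and hence holds in probability. The law of $(y_1,\dots,y_s)$ does not depend on $K$, so
\[
\tilde y_r-\hat y_r=\sum_{i=1}^s\big(w_i(\hat\bz)-w_i(\bt)\big)y_i\to^P0.
\]

(ii) Put $\mu=n\rho_n/\log n$, which tends to infinity. For large $K$, let $N$ be the largest integer in $[n]$ with $\kappa_N\le\mu^{1/4}$. Every fixed integer eventually qualifies, so $N\to\infty$. With $N^*=\lfloor\sqrt N\rfloor$, we get $0<\theta\le g_{N^*}+\sqrt2\,\mu^{-1/4}\to0$. Take $\lambda=\sqrt\theta$. \qed

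\bigskip
\noindent\textbf{Proof of Corollary \ref{Cor:power}:}
The $F$-statistic is a continuous function of the responses and the fitted values wherever the residual sum of squares is positive. For the true regressors this holds almost surely. By \textit{Theorem \ref{Th:main}}, the statistic computed from the $\tilde y_k$ converges in probability to the one computed from the $\hat y_k$. The latter has a noncentral $F$ distribution, which has no atoms, so the rejection probabilities converge. \qed

\subsection{Singular score matrices}
\label{Subsec:Rank}

This subsection is not used in the proof. It shows that \textit{Assumption \ref{Asm:rank}} cannot be dropped, either here or in \cite{Source}. ``With high probability'' means with probability tending to one. We quote one result (\cite[Theorem 5.2]{LR}): if a graph on $n$ nodes has independent edges with probabilities at most $b/n$, where $b\ge\log n$, then $\norm{\bA-\E\bA}\le C_0\sqrt b$ with high probability, for an absolute constant $C_0$.

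\textit{The model.} Split the nodes into two halves. Let $\bv_1$ be the unit vector on the first half proportional to $(M,M,1,\dots,1)$, where $M$ is a large constant, and call the first two nodes \textit{hubs}. Let $\bv_2$ be the constant unit vector on the second half. Take $d=2$, $\rho_n=n^{-1/2}$, $\delta=n\rho_n$, $\beta\ne0$, $l=s+2$ and
\[
\bP^{(k)}=\delta(\bv_1\bv_1^T+t_k\bv_2\bv_2^T).
\]
Let $(t_k)$ be dense in $[0,1]$ but zero outside a set of indices of density zero, with $t_1,\dots,t_l$ positive and distinct.

In the basis $(\bv_1\pm\bv_2)/\sqrt2$, the sums in Assumption 2 of \cite{Source} have order $n^2\rho_n$, and the nonzero eigenvalues in Assumption 3 have order $\rho_n$ for each $k$. The nonzero eigenvalues of $\bR^{(k)}$ have order $n$, and the largest expected degree has order $\delta$. So, if $\lambda_{\min}$ skips zero eigenvalues, all five assumptions there hold for slowly growing $N$. We show that prediction fails for every choice of $N\to\infty$, $N^*$ and $\lambda$. We take each singular vector to be supported in one half, and break ties in the raw stress symmetrically.

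\textit{The hubs capture the second direction.} Consider a graph with $t_k=0$, and put $\bE=\bA^{(k)}-\bP^{(k)}$. Let $\bH$ project onto the two hub coordinates. The hubs have degrees $(1+o_P(1))M\delta$ and $O_P(1)$ common neighbours, and $\norm{\bP^{(k)}\bH}=O(1)$. Hence $\sigma_2(\bA^{(k)}\bH)$ and $\norm{\bE\bH}$ are both $(1+o_P(1))\sqrt{M\delta}$. The range of $\bPi_k$ contains a unit vector $\bv\perp\bv_1$, and $\bA^{(k)}\bv=\bPi_k\bE\bPi_k\bv$. Therefore
\[
\sigma_2(\bA^{(k)}\bH)\le\sigma_2(\bA^{(k)})\le\norm{\bA^{(k)}\bv}\le2\norm{\bH\bPi_k}\,\norm{\bE\bH}+\norm{(\bI-\bH)\bE(\bI-\bH)}.
\]
With high probability the last term is at most $2C_0\sqrt\delta$, and so $\norm{\bH\bPi_k}\ge1/3$ once $M$ is large. Also $\norm{(\bI-\bPi_k)\bv_1}\to^P0$, by \textit{Lemma \ref{Lm:noise}} and \eqref{Eq:single} applied to this graph alone.

The graphs with $t_k=0$ are identically distributed, and their proportion tends to one. Thus $\norm{\bar\bPi\bv_1-\bv_1}\to^P0$, and $\mathrm{tr}(\bH\bar\bPi)\ge1/10$ with high probability. Since $\norm{\bH\bv_1}\to0$, the quadratic form of $\bar\bPi$ is at least $1/20-o_P(1)$ on unit vectors in the plane spanned by $\bv_1$ and one of the hub coordinates. But $\bar\bPi$ is block diagonal, and its second block has norm $o_P(1)$. With high probability, then, $\hat\bV$ consists of two leading eigenvectors of the first block.

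\textit{Failure of prediction.} For $k\le l$, \textit{Lemma \ref{Lm:noise}} shows that with high probability $\hat\bV^{(k)}$ consists of the leading singular vector of each half. Now exchange the first halves of graphs $s+1$ and $s+2$. This preserves the law of the data. With high probability it leaves $\hat\bPi$ unchanged and exchanges the two predictions. Hence any limit law of $\tilde y_{s+1}-\tilde y_{s+2}$ is symmetric about zero. However, $\hat y_{s+1}-\hat y_{s+2}$ is normal with mean $\beta(t_{s+1}-t_{s+2})\ne0$, so the conclusion of the theorem fails.

\end{document}
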